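# The Price of Clairvoyance in Wasserstein Distributionally Robust Regret-Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust regret-optimal (DR-RO) control competes with a clairvoyant controller. We ask what changes if the competitor is only the best causal affine controller that knows the disturbance distribution. We study full-information linear-quadratic control over $T$ steps with the Riccati terminal cost. The joint disturbance law lies in a Wasserstein-2 ball of radius $\rho$ around standard Gaussian white noise.

For fixed $\rho$, the limiting minimax regret per step, over all causal policies, is a staircase in $\rho^2$. It jumps exactly at the integers $1,\dots,\nu$, where $\nu$ is the McMillan degree of the anticausal part of the clairvoyant controller. The heights are determined by time-varying $H_2$ model reduction. From the last jump on, at $\rho^2=\nu+r^2T$, the minimax total regret is $T$ times the infinite-horizon DR-RO value at radius $r$, up to an error bounded in $T$. The DR-RO controller attains this value. Clairvoyance is therefore worth exactly $\nu$ units of squared radius.

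Finally, for scalar stationary disturbances with spectral floor $e^{-\ell}$ and linear time-invariant controllers, we show that the two regret criteria differ by $(C+o(1))\log\ell/\ell$, and we identify $C$.

## 1 Introduction

A regret criterion judges a controller against a benchmark, so its meaning depends on what the benchmark knows. Two choices have been developed for linear systems with an uncertain disturbance distribution.

**Ex-Post Regret.** Here the benchmark sees the whole disturbance trajectory in advance [3]. Al Taha, Yan and Bitar [4] minimize the worst expected ex-post regret over a Wasserstein ball of trajectory laws. Kargin, Hajar, Malik and Hassibi [1, 2] solve the infinite-horizon problem for linear time-invariant (LTI) controllers. Their DR-RO controller is in general non-rational, but a finite-dimensional parameter determines it.

**Ex-Ante Regret.** Here the benchmark is causal and knows only the distribution, so regret measures the cost of distributional ignorance alone. Even static versions can be NP-hard [5]. Fiechtner and Blanchet treat linear-quadratic control with independent disturbances whose law is fixed [6] or drifts [7]. For a fixed law the controller can learn, and they obtain minimax regret of order $\log T$.

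The ball in [1] allows arbitrary correlation in time, and correlation helps a causal controller to predict. This raises a question: *how large must the ball be before knowing the distribution is as good as knowing the future?*

### 1.1 Contributions

We take a standard Gaussian nominal law and the Riccati terminal cost. The ex-ante benchmark is the best causal affine controller for the true law. The first two results optimize over all causal policies, including nonlinear, randomized and learning ones.

**A Staircase in the Squared Radius.** At a fixed radius $\rho<1$, the total ex-ante regret is bounded in $T$. For $\rho\ge1$ it grows linearly, at a rate that depends only on $\lfloor\rho^2\rfloor$ (Theorem 5).

**The Exact Price of Clairvoyance.** For $\rho^2\ge\nu$, the ex-ante problem has the value of the DR-RO problem with $\nu$ subtracted from the squared radius, up to $O(1+\rho^2/T)$ in total regret (Theorem 6). In the scaling $\rho=r\sqrt T$ of [1], the DR-RO controller is thus ex-ante minimax up to an additive constant.

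**A Sharp Law Under a Noise Floor.** The lower bounds above use singular Gaussian laws. For scalar stationary disturbances and LTI controllers, we determine how fast the two criteria merge as a lower bound on the spectrum is removed (Theorem 9).

The closest results on ex-ante control are [6, 7], and both assume independence in time. Affine policies are known to minimize worst-case *cost* over a trajectory-wide Wasserstein ball [8]. Benchmarks with partial look-ahead appear in [9], and [10] reports both regrets numerically for correlated disturbances. To our knowledge, neither the integer thresholds nor the exact relation between the two criteria has been observed.

Our proofs borrow several ideas. That a small Wasserstein perturbation can reveal the future is the standard motivation for adapted transport [11]. We conceal such a perturbation with a multiplicative version of the one-time pad [12]. The converse uses the triangular-map argument from Talagrand's transport inequality [13]. The stationary result builds on the Szegő–Kolmogorov theory of prediction.

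## 2 Preliminaries and Problem Setup

### 2.1 Notations

The unit delay is $\zeta=e^{-\mathrm i\omega}$, and $H^\infty$ denotes the causal stable transfer functions with real coefficients. Integrals are over the unit circle with normalized measure, and $\operatorname{Tr}F=\int\operatorname{tr}F$. For $F=\sum_jF_j\zeta^j$, the finite section $[F]_T$ has blocks $F_{t-s}$, $1\le t,s\le T$. The strictly anticausal part of a transfer function or block matrix is $\{\cdot\}_-$. For $\Sigma\succeq0$, put $D(\Sigma)=\|\Sigma^{1/2}-I\|_F^2$. The letter $c$ denotes positive constants that depend only on the plant and the cost weights.

### 2.2 A Linear Dynamical System

Consider
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_1=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, $w_t\in\mathbb R^p$, and with $(A,B_u)$ and $(A,B_w)$ stabilizable. Given $Q,R\succ0$, let $P$ be the stabilizing solution of the LQR Riccati equation. Put $\Lambda=R+B_u^*PB_u$, $K_{\rm lqr}=\Lambda^{-1}B_u^*PA$ and $A_K=A-B_uK_{\rm lqr}$.

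**Cost.** We use
$$\operatorname{cost}_T=\sum_{t=1}^T(x_t^*Qx_t+u_t^*Ru_t)+x_{T+1}^*Px_{T+1}.$$
The terminal term, which [1] does not include, is the optimal remaining cost once the disturbance stops.

**Controller.** A causal policy chooses $u_t$ as a Borel function of $w_1,\dots,w_t$ and an independent random seed. Equivalently, it chooses
$$v_t=\Lambda^{1/2}(u_t+K_{\rm lqr}x_t)+\Lambda^{-1/2}B_u^*PB_ww_t .$$
This change of variables preserves causal policies and affine policies. The $H_2$ controller is $v=0$.

### 2.3 Two Regret Measures

Define
$$h_j=-\Lambda^{-1/2}B_u^*(A_K^*)^jPB_w,\qquad H(\zeta)=\sum_{j\ge1}h_j\zeta^{-j},\qquad \mathbf H_T=[H]_T .$$
The function $H$ is the anticausal part $\{\Delta K_\circ\}_-$ of the weighted clairvoyant controller in [1]. We assume $H\ne0$, write $\nu\le n$ for its McMillan degree, and put $\beta=\|H\|_\infty$.

Let $\eta_t=\sum_{j=0}^{T-t}(A_K^*)^jPB_ww_{t+j}$. By backward induction, the clairvoyant cost-to-go at time $t$ is $x^*Px+2x^*A_K^*\eta_t$ plus a term independent of $x$. Completing the square at each step gives the familiar expression for the ex-post regret,
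$$\operatorname{cost}_T(\mathbf u,\mathbf w)-\min_{\mathbf u'}\operatorname{cost}_T(\mathbf u',\mathbf w)=\|\mathbf v-\mathbf H_T\mathbf w\|^2 .$$
Under a law with covariance $\Sigma$, its smallest expectation over causal affine policies is
$$\Psi_T(\Sigma)=\min_{\mathbf Y\text{ block lower triangular}}\operatorname{tr}\big[(\mathbf H_T-\mathbf Y)\Sigma(\mathbf H_T-\mathbf Y)^*\big].$$

**Definition 1 (Ex-Ante Regret).** The ex-ante regret of a causal policy $\pi$ under a law $\mathbb P$ with covariance $\Sigma$ is its expected cost minus that of the best causal affine policy for $\mathbb P$:
$$\operatorname{Ante}_T(\pi,\mathbb P)=\mathbb E_{\mathbb P}\|\mathbf v-\mathbf H_T\mathbf w\|^2-\Psi_T(\Sigma).$$

Let $\mathfrak W_T(\rho)$ be the Wasserstein-2 ball of radius $\rho$ around $\mathbb P_\circ=\mathcal N(0,I_{pT})$. Gelbrich's bound [14] states that a law with mean $\mu$ and covariance $\Sigma$ satisfies
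$$W_2(\mathbb P,\mathbb P_\circ)^2\ge\|\mu\|^2+D(\Sigma),\tag{1}$$
with equality for Gaussian laws.

**Problem 2 (Minimax Ex-Ante Regret).** Determine
$$\mathcal A_T(\rho)=\inf_{\pi\text{ causal}}\ \sup_{\mathbb P\in\mathfrak W_T(\rho)}\operatorname{Ante}_T(\pi,\mathbb P).$$

Under a Gaussian law, the best affine policy is optimal among all causal policies. In particular, $\mathcal A_T(\rho)\ge0$.

### 2.4 The Infinite-Horizon DR-RO Controller

An LTI controller has the form $v=Yw$ with $Y\in H^\infty$. Put $C_Y=(H-Y)^*(H-Y)$. Let $\mathcal B(r)$ be the set of spectral densities $M$ of real processes with $\operatorname{Tr}(M^{1/2}-I)^2\le r^2$. Define
$$\Psi(M)=\inf_Y\operatorname{Tr}(C_YM),\qquad \mathcal R(r)=\inf_Y\sup_{M\in\mathcal B(r)}\operatorname{Tr}(C_YM).$$
Thus $\mathcal R(r)$ is the DR-RO value. We use the following known result.

**Theorem 3 ([1]; [2, Theorem 3.2 and Lemma 4.1]).** *If $M=LL^*$ with $L^{\pm1}\in H^\infty$, then $\Psi(M)=\|\{HL\}_-\|_2^2$. For $r>0$, the game defining $\mathcal R(r)$ has a saddle point $(Y_\star,M_\star)$. With the canonical factorization $M_\star=L_\star L_\star^*$ and $S=\{HL_\star\}_-$, there is $\gamma_\star>0$ such that*
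$$H-Y_\star=SL_\star^{-1},\qquad L_\star^*L_\star=\tfrac14\Big(I+\sqrt{I+4\gamma_\star^{-1}S^*S}\Big)^2,$$
$$M_\star^{1/2}=(I-\gamma_\star^{-1}C_{Y_\star})^{-1},\qquad \operatorname{Tr}(M_\star^{1/2}-I)^2=r^2 .$$

For $r=0$, take $Y_\star=0$ and $M_\star=L_\star=I$. Over a finite horizon, the DR-RO controller is $\mathbf v=[Y_\star]_T\mathbf w$.

## 3 Main Theoretical Results

We first treat a fixed radius and then give an estimate that is uniform over all $\rho^2\ge\nu$. The proofs are in Appendix A.

### 3.1 The Staircase

Let $\mathcal S_k(T)$ be the set of strictly anticausal time-varying systems with $k$ states [15]. These are the strictly block upper triangular matrices with blocks
$$\mathbf G_{ts}=C_tA_{t+1}\cdots A_{s-1}B_s\quad(t<s),\qquad A_t\in\mathbb R^{k\times k},$$
with $\mathcal S_0(T)=\{0\}$. The error in reducing $H$ to order $k$ is
$$\varepsilon_k(T)=\inf_{\mathbf G\in\mathcal S_k(T)}\|\mathbf H_T-\mathbf G\|_F^2 .$$

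**Lemma 4 (Step Heights).** *The limits $\varepsilon_k=\lim_T\varepsilon_k(T)/T$ exist. With $\chi=\sum_jj\|h_j\|_F^2$,*
$$T\varepsilon_k-\chi\le\varepsilon_k(T)\le T\varepsilon_k .\tag{2}$$
*Moreover, $\|H\|_2^2=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_\nu=0$, and $\varepsilon_k=0$ for $k>\nu$.*

**Theorem 5 (Staircase).** *For every fixed $\rho\ge0$,*
$$\mathcal A_T(\rho)=T\big(\varepsilon_0-\varepsilon_{\lfloor\rho^2\rfloor}\big)+O(\sqrt T).$$
*If $\rho<1$, then for all $T$,*
$$\mathcal A_T(\rho)\le2\beta^2\rho^2\log\frac e{1-\rho}.$$
*The $H_2$ controller achieves both upper bounds.*

The integers arise as follows. Shrinking one standard Gaussian coordinate to nearly zero costs one unit of squared radius. That coordinate can then carry a tiny multiple of a linear functional of the entire future. The benchmark knows the multiplier and decodes the functional, while the controller does not. With $k$ such coordinates, the benchmark can approximate any anticausal system of order $k$ for the rest of the horizon. A coordinate that is only partly shrunk has no effect on the rate.

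### 3.2 The Price of Clairvoyance

**Theorem 6.** *For all $T\ge1$ and $r\ge0$,*
$$\Big|\mathcal A_T\big(\sqrt{\nu+r^2T}\big)-T\,\mathcal R(r)\Big|\le c\,(1+r^2).$$
*The DR-RO controller of radius $r$ achieves the upper bound. The statement is false if $\nu$ is replaced by any other nonnegative real number.*

**Corollary 7.** *For each $r>0$ there is a constant $c_r$ such that, for all $T$,*
$$T\,\mathcal R(r)-c_r\le\mathcal A_T(r\sqrt T)\le T\,\mathcal R(r).$$
*The DR-RO controller of radius $r$ achieves the upper bound.*

In this scaling, no attempt to learn the distribution improves the worst-case total ex-ante regret of the DR-RO controller by more than a constant.

**Remark 8.** All the lower bounds use zero-mean Gaussian laws. The results of this section therefore also hold when the ball is restricted to Gaussian laws and the benchmark is the best of all causal policies. We make no claim for nonlinear benchmarks under non-Gaussian laws.

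## 4 Stationary Disturbances with a Noise Floor

The laws behind Section 3 are singular and nonstationary, and the benchmark uses very large gains. We now return to the stationary LTI setting of [1] and bound the spectrum away from zero. Let $p=1$ and define
$$\mathcal A^{\rm st}_\ell(r)=\inf_{Y\in H^\infty}\ \sup_{M\in\mathcal B(r),\ M\ge e^{-\ell}}\big[\operatorname{Tr}(C_YM)-\Psi(M)\big].$$
By Theorem 3, $m_\star=M_\star^{1/2}$ is continuous, even in $\omega$, and at least one. Let $\mathcal P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$ be the Poisson kernel, and set
$$\kappa=\inf\Big\{\int m_\star f:\ f\ge0\text{ integrable},\ \int\mathcal P_\lambda f\ge1\text{ for every pole }\lambda\text{ of }H\Big\}.$$
The poles of $H$ are eigenvalues of $A_K$ and lie in the open unit disk, so $0<\kappa<\infty$.

**Theorem 9 (Noise Floor).** *Let $p=1$ and $r>0$. As $\ell\to\infty$,*
$$\mathcal R(r)-\mathcal A^{\rm st}_\ell(r)=\big(\gamma_\star\kappa+o(1)\big)\frac{\log\ell}{\ell}.$$

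The two criteria thus merge for nonsingular stationary disturbances too, although very slowly. The adversary cuts narrow notches into $M_\star$, with a density proportional to a near-optimal $f$.

If $\nu=1$ and the pole is $\lambda$, then $|S|^2$ is proportional to $\mathcal P_\lambda$. The ratio $m_\star/\mathcal P_\lambda$ then decreases in $\mathcal P_\lambda$, and
$$\kappa=\frac{1-|\lambda|}{1+|\lambda|}\max m_\star .$$
In this case the notches belong at the peak of the worst-case spectrum.

## 5 An Exactly Solvable Example

Consider a plant with an input delay. Let $n=\nu+1$, let $A$ be the lower shift matrix, and let $B_u$ and $B_w$ be the first and last unit vectors. Take $Q=I$ and $R=1$. Then $P=\operatorname{diag}(n,\dots,1)$, $K_{\rm lqr}=0$, and $H=h\zeta^{-\nu}$ with $h^2=1/(\nu+2)$.

We claim that $\varepsilon_k=h^2(1-k/\nu)$ for $k\le\nu$. The rows of $\mathbf H_T$ in one residue class modulo $\nu$ form a one-state system (Appendix A.1, Step 3). Keeping $k$ classes gives the upper bound.

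For the lower bound, let $\nu\le s\le T-\nu$. The submatrix of $\mathbf H_T$ with rows $s-\nu+1,\dots,s$ and columns $s+1,\dots,s+\nu$ is $hI_\nu$. The same submatrix of any $\mathbf G\in\mathcal S_k(T)$ has rank at most $k$. Each entry lies in at most $\nu$ such submatrices, so the Eckart–Young theorem gives $\nu\,\varepsilon_k(T)\ge(T-2\nu+1)(\nu-k)h^2$.

Theorem 5 now gives a staircase with equal steps:
$$\lim_{T\to\infty}\frac{\mathcal A_T(\rho)}T=\frac{\min\{\lfloor\rho^2\rfloor,\nu\}}{\nu(\nu+2)} .$$
The saddle point is $Y_\star=0$, $m_\star=1+r$, and $\mathcal R(r)=h^2(1+r)^2$. For $\rho^2\ge\nu$, Theorem 6 gives
$$\mathcal A_T(\rho)=\frac{\big(\sqrt T+\sqrt{\rho^2-\nu}\big)^2}{\nu+2}+O\Big(1+\frac{\rho^2}T\Big).$$
The constant in Theorem 9 is $\gamma_\star\kappa=h^2(1+r)^2/r$.

## 6 Conclusion and Future Works

Around Gaussian white noise, a Wasserstein ball of trajectory laws gives a causal affine benchmark one state of foresight for each whole unit of squared radius. After $\nu$ units, the benchmark is effectively clairvoyant. At the radii used in infinite-horizon DR-RO control, the resulting controller is therefore also minimax, up to a constant, for the cost of not knowing the distribution.

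Three questions remain open. We have no closed form for the intermediate heights of a general plant. Theorem 9 does not cover vector disturbances or adaptive controllers. Finally, the location of the thresholds for a colored nominal law is unknown.

## References

[1] T. Kargin, J. Hajar, V. Malik, B. Hassibi. Wasserstein distributionally robust regret-optimal control in the infinite-horizon. L4DC, 2024. arXiv:2312.17376.

[2] T. Kargin, J. Hajar, V. Malik, B. Hassibi. Infinite-horizon distributionally robust regret-optimal control. ICML, 2024. arXiv:2406.07248.

[3] O. Sabag, G. Goel, S. Lale, B. Hassibi. Regret-optimal controller for the full-information problem. ACC, 2021.

[4] F. Al Taha, S. Yan, E. Bitar. A distributionally robust approach to regret optimal control using the Wasserstein distance. arXiv:2304.06783.

[5] L.-B. Fiechtner, J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

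[6] L.-B. Fiechtner, J. Blanchet. Distributionally robust regret in linear-quadratic control. arXiv:2612.17705.

[7] L.-B. Fiechtner, J. Blanchet. Regret-optimal linear-quadratic control under distributional drift. arXiv:2610.09220.

[8] J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.

[9] M. Poursoltani, E. Delage, A. Georghiou. Risk-averse regret minimization in multistage stochastic programs. *Operations Research*, 2024.

[10] F. Al Taha, E. Bitar. Distributionally robust regret optimal control under moment-based ambiguity sets. arXiv:2512.10906.

[11] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, M. Eder. Adapted Wasserstein distances and stability in mathematical finance. *Finance and Stochastics*, 2020.

[12] C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 1949.

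[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

[14] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 1990.

[15] P. Dewilde, A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 4

**Step 1: Existence of the Limits.** Restricting a $k$-state system to a subinterval gives a $k$-state system. Two $k$-state systems can also be concatenated block diagonally, by setting $C_t=0$ and $A_t=0$ at the last time of the first. The off-diagonal corner of $\mathbf H_{T_1+T_2}$ has squared Frobenius norm at most $\chi$. Hence
$$0\le\varepsilon_k(T_1+T_2)-\varepsilon_k(T_1)-\varepsilon_k(T_2)\le\chi .$$
Fekete's lemma, applied to $\varepsilon_k(T)$ and to $\varepsilon_k(T)+\chi$, gives the limits and (2).

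**Step 2: Positivity.** Clearly $\varepsilon_0=\|H\|_2^2$, and $\mathbf H_T\in\mathcal S_k(T)$ for $k\ge\nu$. The upper right $\nu\times\nu$ block corner of $\mathbf H_{2\nu}$ is a reordering of the Hankel matrix $[h_{i+j-1}]$, so it has rank $\nu$. The same corner of a $k$-state system factors through the state and has rank at most $k$. Thus $\varepsilon_k(2\nu)>0$ for $k<\nu$, and $\varepsilon_k>0$ by (2).

**Step 3: Strict Decrease.** Fix a lag $j$, a residue class modulo $j$, and a position within a $d\times p$ block. Let $\mathbf E$ have a one in that position of block $(t,t+j)$ for each $t$ in the class, and zeros elsewhere. Then $\mathbf E\in\mathcal S_1(T)$. Indeed, on the class take $A_t=0$ and let $C_t,B_t^*$ be the appropriate unit vectors. Off the class take $A_t=1$, $C_t=0$ and $B_t=0$.

We have $\|\mathbf E\|_F^2\le T$. The matrix $\mathbf H_T$ is a linear combination of such matrices, with coefficients of total absolute value at most $\chi_1=\sum_jj\sum_{a,b}|(h_j)_{ab}|$.

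Take $\mathbf G\in\mathcal S_k(T)$ and replace it by its best scalar multiple. Then $\mathbf F=\mathbf H_T-\mathbf G$ satisfies $\langle\mathbf F,\mathbf H_T\rangle=\|\mathbf F\|_F^2\ge\varepsilon_k(T)$. So $|\langle\mathbf F,\mathbf E\rangle|\ge\varepsilon_k(T)/\chi_1$ for some $\mathbf E$. Adding the best multiple of $\mathbf E$ to $\mathbf G$ gives
$$\varepsilon_{k+1}(T)\le\|\mathbf F\|_F^2-\frac{\varepsilon_k(T)^2}{\chi_1^2T}.$$
Take the infimum over $\mathbf G$, divide by $T$ and let $T\to\infty$. This yields $\varepsilon_{k+1}\le\varepsilon_k-\varepsilon_k^2/\chi_1^2$. ∎

### A.2 Proof of Theorem 5

We first note that
$$\varepsilon_k(T)=\inf_{\operatorname{rank}\mathbf Z\le k}\|\mathbf H_T-\{\mathbf Z\}_-\|_F^2 .\tag{3}$$
Each $\{\mathbf Z\}_-$ is a $k$-state system with $A_t=I$. Conversely, systems with invertible $A_t$ are dense in $\mathcal S_k(T)$. For these, $\mathbf G_{ts}=(C_t\Phi_t^{-1})(\Phi_{s-1}B_s)$ with $\Phi_t=A_1\cdots A_t$, which has the required form.

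The next two lemmas give the lower and upper bounds.

**Lemma 10 (Concealed Forecast).** *Let $k\ge1$ and $T'=T-k\ge1$. Let $\Sigma\succ0$ have size $pT'$ and satisfy $k+D(\Sigma)\le\rho^2$. If $\operatorname{rank}\mathbf Z\le k$ and $\mathbf F=\mathbf H_{T'}-\{\mathbf Z\}_-$, then*
$$\mathcal A_T(\rho)\ge\Psi_{T'}(\Sigma)-\operatorname{tr}(\mathbf F\Sigma\mathbf F^*).$$

*Proof.* **Step 1: A Family of Laws.** Write $\mathbf Z=UV^*$, where $V$ has $k$ nonzero columns. Fix a large $J$. Draw a key $\theta\in\mathbb R^k$ with independent entries $\theta_i=\pm e^{-s_i}$, where the signs are fair and $s_i$ is uniform on $[J,2J]$. Put
$$B_\theta=\begin{bmatrix}\operatorname{diag}(\theta)V^*\\ I\end{bmatrix},\qquad N_\theta=(B_\theta^*B_\theta)^{-1/2},\qquad \begin{bmatrix}q\\ y\end{bmatrix}=B_\theta N_\theta y_0,\quad y_0\sim\mathcal N(0,\Sigma).$$
Thus $q=\operatorname{diag}(\theta)V^*y$, and $N_\theta\to I$ uniformly in $\theta$ as $J\to\infty$.

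Define the Gaussian law $\mathbb P_\theta$ as follows. For $i\le k$, the first entry of $w_i$ is $q_i$. The other entries of $w_1,\dots,w_k$ are independent standard normals. The remaining disturbances are $(w_{k+1},\dots,w_T)=y$.

Since $B_\theta N_\theta$ is an isometry, the covariance of $(q,y)$ has the eigenvalues of $\Sigma$ together with $k$ zeros. By the equality case of (1), $\mathbb P_\theta\in\mathfrak W_T(\rho)$.

**Step 2: The Benchmark Decodes.** Under a Gaussian law, the best affine $v_t$ is the conditional mean of $(\mathbf H_T\mathbf w)_t$. Each time step therefore contributes a nonnegative amount to the ex-ante regret, and we may discard the first $k$ steps. The remaining targets are $\mathbf H_{T'}y$.

After $k$ steps, the benchmark knows $V^*y=\operatorname{diag}(\theta)^{-1}q$. It can then compute
$$(\{\mathbf Z\}_-y)_t=U_t\Big(V^*y-\sum_{s\le t}V_s^*y_s\Big)$$
causally and linearly. Its loss on the remaining steps is at most
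$$\operatorname{tr}(\mathbf FN_\theta\Sigma N_\theta\mathbf F^*)=\operatorname{tr}(\mathbf F\Sigma\mathbf F^*)+o(1),$$
uniformly in $\theta$.

**Step 3: The Controller Cannot Decode.** Average over the key. Replacing the conditional law of $y$ by $\mathcal N(0,\Sigma)$ changes the joint law by $o(1)$ in total variation, because $\Sigma\succ0$.

After this replacement, condition on $y$. The $q_i$ are independent with fair signs, and $-\log|q_i|$ is uniform on $[J,2J]$ shifted by $-\log|(V^*y)_i|$. Hence the law of $(q,y)$ is within total variation distance
$$\mathbb E\min\Big\{1,\ J^{-1}\sum_i\big|\log|(V^*y)_i|\big|\Big\}=o(1)$$
of a reference law under which $q$ is independent of $y\sim\mathcal N(0,\Sigma)$.

Under the reference law, the first $k$ disturbances are only a random seed. Given the past, each scalar target is Gaussian, and the conditional variances sum to $\Psi_{T'}(\Sigma)$.

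Truncate each scalar squared error at a level $\tau$. For a centered Gaussian $g$, the function $x\mapsto\mathbb E\min\{(g-x)^2,\tau\}$ is smallest at $x=0$. So under the reference law every policy has truncated loss at least $\psi_\tau$, where $\psi_\tau$ does not depend on $J$ and increases to $\Psi_{T'}(\Sigma)$ as $\tau\to\infty$.

The truncated loss is bounded by $dT'\tau$. Under the mixture of the $\mathbb P_\theta$, every policy therefore has loss at least $\psi_\tau-o(1)$. Subtract the bound of Step 2 and bound the supremum over $\theta$ below by the average. Let $J\to\infty$ and then $\tau\to\infty$. ∎

**Lemma 11 (Limited Foresight).** *Let $0<a\le1$, and suppose that at most $k$ eigenvalues of $\Sigma^{1/2}$ are smaller than $a$. Then*
$$\sqrt{\Psi_T(\Sigma)}\ge\sqrt{\varepsilon_k(T)}-\beta\sqrt{2D(\Sigma)\log(e/a)} .$$
*If $k=0$, then also $\operatorname{tr}(\mathbf H_T\Sigma\mathbf H_T^*)-\Psi_T(\Sigma)\le2\beta^2D(\Sigma)\log(e/a)$.*

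*Proof.* Let $\mathcal V$ be spanned by the eigenvectors whose eigenvalues are below $a$, and let $\Pi$ project orthogonally onto $\mathcal V^\perp$. Let $\mathcal F_t\subset\mathbb R^{pT}$ consist of the vectors supported on times at most $t$.

Choose an orthonormal basis of $\mathcal V^\perp$ adapted to the chain $\Pi\mathcal F_1\subseteq\dots\subseteq\Pi\mathcal F_T$. In this basis write $\Sigma|_{\mathcal V^\perp}=\Gamma^*\Gamma$, with $\Gamma$ upper triangular and positive on the diagonal. Then $\Gamma$ maps each $\Pi\mathcal F_t$ onto itself.

Let $x_i\ge a$ be the eigenvalues of $\Sigma^{1/2}$ on $\mathcal V^\perp$. Since $\Gamma_{ii}\ge1+\log\Gamma_{ii}$ and $\prod_i\Gamma_{ii}=\prod_ix_i$,
$$\|\Gamma-I\|_F^2\le\sum_i(x_i^2-1-2\log x_i)\le2D(\Sigma)\log(e/a).\tag{4}$$
The last step uses $x-1-\log x\le(x-1)^2\big(\tfrac12+\log\tfrac1a\big)$ for $x\ge a$. This follows from Taylor's theorem for $x\ge1$, and from the power series in $1-x$ for $x<1$.

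Let $\mathbf h$ be a transposed scalar row of $\mathbf H_T$ at time $t$. Its contribution to $\Psi_T(\Sigma)$ is $\min_{f\in\mathcal F_t}(\mathbf h-f)^*\Sigma(\mathbf h-f)$. Since $\Sigma\succeq\Pi\Sigma\Pi$, the square root of this contribution is at least
$$\operatorname{dist}(\Gamma\Pi\mathbf h,\Pi\mathcal F_t)\ge\operatorname{dist}(\mathbf h,\mathcal F_t+\mathcal V)-\|(\Gamma-I)\Pi\mathbf h\| .$$
Summed over the rows, the squares of the first terms on the right give the minimum of $\|\mathbf H_T-\{\mathbf Z\}_-\|_F^2$ over matrices $\mathbf Z$ with rows in $\mathcal V$. By (3), this is at least $\varepsilon_k(T)$. The squares of the second terms sum to at most $\beta^2\|\Gamma-I\|_F^2$. Minkowski's inequality and (4) prove the first claim.

If $k=0$, then $\Pi=I$. The difference between $\mathbf h^*\Sigma\mathbf h$ and the contribution of $\mathbf h$ is the squared norm of the projection of $\Gamma\mathbf h$ onto $\mathcal F_t$. Since $\mathbf h\perp\mathcal F_t$, this is at most $\|(\Gamma-I)\mathbf h\|^2$. Sum over the rows and use (4). ∎

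*Proof of Theorem 5.* Let $k=\lfloor\rho^2\rfloor$ and $a=1-\rho/\sqrt{k+1}>0$. Take $\mathbb P\in\mathfrak W_T(\rho)$ with mean $\mu$ and covariance $\Sigma$. By (1), at most $k$ eigenvalues of $\Sigma^{1/2}$ are smaller than $a$.

Lemma 11 and (2) give $\Psi_T(\Sigma)\ge T\varepsilon_k-O(\sqrt T)$, uniformly in $\mathbb P$. Coupling $\mathbb P$ optimally with $\mathbb P_\circ$ gives
$$\mathbb E\|\mathbf H_T\mathbf w\|^2\le\big(\sqrt{T\varepsilon_0}+\beta\rho\big)^2 .$$
Subtracting proves the upper bound for $\mathbf v=0$.

If $\rho<1$, the second part of Lemma 11 bounds the regret of $\mathbf v=0$ by $\beta^2\|\mu\|^2+2\beta^2D(\Sigma)\log(e/a)$. Now apply (1) with $a=1-\rho$.

For $k=0$, the lower bound is $\mathcal A_T\ge0$. For $k\ge1$, Lemma 10 with $\Sigma=I$, followed by (3) and (2), gives
$$\mathcal A_T(\rho)\ge\varepsilon_0(T-k)-\varepsilon_k(T-k)\ge(T-k)(\varepsilon_0-\varepsilon_k)-\chi .\qquad∎$$

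### A.3 Proofs of Theorem 6 and Corollary 7

**Step 1: Bounds on the Saddle Point.** Put $E_\star=H-Y_\star$ and $b=\|E_\star\|_\infty$. We have
$$\|L_\star\|_2^2=\operatorname{Tr}M_\star\le(\sqrt p+r)^2,\qquad \mathcal R(r)=\Psi(M_\star)\le\beta^2\operatorname{Tr}M_\star .$$
Theorem 3 gives $\|L_\star^{-1}\|_\infty\le1$. Expanding $S=\{HL_\star\}_-$ in powers of $\zeta$ then gives
$$b\le\|S\|_\infty\le\|L_\star\|_2\sum_jj\|h_j\|\le c(1+r).$$

**Step 2: Finite Sections.** We claim that for $\Sigma\succeq0$ and $\sigma\ge0$,
$$\sqrt{D(\Sigma)}\le r\sqrt T+\sigma\quad\Longrightarrow\quad\|[E_\star]_T\Sigma^{1/2}\|_F\le\sqrt{T\mathcal R(r)}+b\sigma .\tag{5}$$
Moving $\Sigma^{1/2}$ toward $I$ by Frobenius distance at most $\sigma$ reduces the claim to $\sigma=0$.

Let $\varphi(\zeta)$ be the isometry with blocks $T^{-1/2}\zeta^{-t}I_p$, $1\le t\le T$, and put $M=\varphi^*\Sigma\varphi$. Then $M\succeq(\varphi^*\Sigma^{1/2}\varphi)^2$, so $M^{1/2}\succeq\varphi^*\Sigma^{1/2}\varphi$. Taking traces and integrating gives $\operatorname{Tr}(M^{1/2}-I)^2\le D(\Sigma)/T\le r^2$. Since $[E_\star]_T^*[E_\star]_T\preceq[C_{Y_\star}]_T$,
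$$\|[E_\star]_T\Sigma^{1/2}\|_F^2\le\operatorname{tr}([C_{Y_\star}]_T\Sigma)=T\operatorname{Tr}(C_{Y_\star}M)\le T\mathcal R(r).$$
This proves (5).

In the other direction, we claim that
$$D([M_\star]_T)\le r^2T,\qquad\Psi_T([M_\star]_T)\ge T\mathcal R(r)-c(1+r^2).\tag{6}$$
The first inequality follows from $[M_\star]_T\succeq[M_\star^{1/2}]_T^2$ by taking square roots and traces.

For the second, let $w$ be stationary with spectrum $M_\star$. Every linear function of $w_1,\dots,w_t$ estimates $\sum_{j\ge1}h_jw_{t+j}$ with root-mean-square error at least $\sqrt{\mathcal R(r)}$. Dropping the terms beyond time $T$ changes this target by at most $\delta_t=\sqrt{\operatorname{Tr}M_\star}\sum_{j>T-t}\|h_j\|$ in the same norm. Time $t$ therefore contributes at least $\mathcal R(r)-2\delta_t\sqrt{\mathcal R(r)}$. Summing over $t$ proves (6).

**Step 3: Lower Bound.** Let $\rho^2=\nu+r^2T$. If $T\le\nu$, use $\mathcal A_T\ge0$ and Step 1. Otherwise apply Lemma 10 with $k=\nu$ and $\Sigma=[M_\star]_{T-\nu}\succeq I$. Since $\varepsilon_\nu(T-\nu)=0$, (3) lets us make $\mathbf F$ arbitrarily small. By (6) and Step 1,
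$$\mathcal A_T(\rho)\ge\Psi_{T-\nu}([M_\star]_{T-\nu})\ge T\mathcal R(r)-c(1+r^2).$$

**Step 4: Upper Bound.** Take $\mathbb P\in\mathfrak W_T(\rho)$ with mean $\mu$ and covariance $\Sigma$. Let $a$ be the largest number in $[0,1]$ such that at most $\nu-1$ eigenvalues of $\Sigma^{1/2}$ are smaller than $a$. Either $a=1$, or at least $\nu$ of these eigenvalues are at most $a$.

Raise every eigenvalue of $\Sigma$ that is below one to one, and add $\mu\mu^*$. Call the result $\widetilde\Sigma$, so that $\widetilde\Sigma\succeq\mathbb E\,\mathbf w\mathbf w^*$. The first operation lowers $D$ by at least $\nu(1-a)^2$, and the second raises it by at most $\|\mu\|^2$. By (1),
$$D(\widetilde\Sigma)\le\rho^2-\nu(1-a)^2\le r^2T+2\nu a .$$
Define $\sigma\ge0$ by $(r\sqrt T+\sigma)^2=r^2T+2\nu a$. Then
$$\sigma\le\sqrt{2\nu a},\qquad\sigma r\sqrt T\le\nu a,\qquad\sigma\rho\le3\nu\sqrt a .$$
Write $\psi=\Psi_T(\Sigma)$. By (5) and Step 1, the DR-RO controller $\pi_\star$ satisfies
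$$\operatorname{Ante}_T(\pi_\star,\mathbb P)-T\mathcal R(r)\le c(1+r^2)(1+\sigma\sqrt T)-\psi .\tag{7}$$
If $r\ge1$ or $a=0$, then $\sigma\sqrt T\le\nu$ and we are done.

Otherwise, Lemma 11 with $k=\nu-1$ and (2) give
$$\sqrt{T\varepsilon_{\nu-1}}\le\sqrt\chi+\sqrt\psi+\beta\rho\sqrt{2\log(e/a)} .$$
Multiply by $\sigma$ and use $\varepsilon_{\nu-1}>0$ and $a\log(e/a)\le1$. This gives $\sigma\sqrt T\le c(1+\sqrt\psi)$. Since $r<1$, the right side of (7) is at most $c(1+\sqrt\psi)-\psi$, which is bounded above uniformly in $\psi\ge0$.

**Step 5: No Other Offset Works.** Test an offset $\nu'$ at $r=0$, where $\mathcal R(0)=\varepsilon_0$. If $\nu'<\nu$, then $T\varepsilon_0-\mathcal A_T(\sqrt{\nu'})$ grows linearly, by Theorem 5 and Lemma 4.

If $\nu'>\nu$, note that the spectrum $(1+r/\sqrt p)^2I$ lies in $\mathcal B(r)$, so $\mathcal R(r)\ge(1+r/\sqrt p)^2\varepsilon_0$. Step 3 with $r^2=(\nu'-\nu)/T$ then shows that $\mathcal A_T(\sqrt{\nu'})-T\varepsilon_0$ grows at least like $\sqrt T$. This proves Theorem 6. ∎

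*Proof of Corollary 7.* For $\mathbb P\in\mathfrak W_T(r\sqrt T)$, (1) gives $D(\Sigma+\mu\mu^*)\le r^2T$. The upper bound follows from (5) and $\Psi_T\ge0$.

For $0\le\alpha\le1$, the spectrum $\big((1-\alpha)I+\alpha M_\star^{1/2}\big)^2$ lies in $\mathcal B(\alpha r)$ and dominates $\alpha^2M_\star$. Hence $\mathcal R(\alpha r)\ge\alpha^2\mathcal R(r)$. If $r^2T\ge\nu$, apply Theorem 6 at radius $\alpha r$ with $\alpha^2=1-\nu/(r^2T)$. Otherwise use $\mathcal A_T\ge0$. In both cases $c_r=\nu\mathcal R(r)/r^2+c(1+r^2)$ suffices. ∎

### A.4 Proof of Theorem 9

Put $\delta=\log\ell/\ell$ and $C_\star=C_{Y_\star}=\gamma_\star(1-1/m_\star)$. Implied constants in this proof do not depend on $\ell$.

**Step 1: The Benchmark's Loss.** Take a minimal realization $H=\bar C(\zeta I-\bar A)^{-1}\bar D$. Let $L$ be the outer factor of $M$, so that $\log|L(z)|^2=\int\mathcal P_z\log M$. As in [1], comparing coefficients gives
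$$\{HL\}_-=\bar C(\zeta I-\bar A)^{-1}L(\bar A)\bar D .$$
For every $Y$, we have $\|(H-Y)L\|_2\ge\|\{HL\}_-\|_2$. By observability, the latter norm is equivalent to $\|L(\bar A)\bar D\|$. By controllability, no left eigenvector of $\bar A$ annihilates $\bar D$. Therefore
$$|L(\lambda)|^2\le c\,\Psi(M)\quad\text{for every pole }\lambda .\tag{8}$$
Conversely, let $M$ be bounded above and away from zero, and let $\mathcal U$ be a fixed compact neighborhood of the poles in the open disk. Theorem 3 and the Cauchy formula for $L(\bar A)$ give
$$\Psi(M)=O\Big(\max_{z\in\mathcal U}|L(z)|^2\Big).\tag{9}$$

**Step 2: Lower Bound on the Gap.** Use the controller $Y_\star$. Take an admissible $M=m^2$ and put $\xi=m/m_\star$. Direct expansion gives
$$C_\star m^2=\gamma_\star(m-1)^2+\gamma_\star(m_\star-1)-\gamma_\star m_\star(1-\xi)^2 .$$
Integrate, and compare with the case $m=m_\star$, for which the radius constraint is tight. We obtain
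$$\mathcal R(r)-\big[\operatorname{Tr}(C_\star M)-\Psi(M)\big]\ge\gamma_\star\int m_\star(1-\xi)^2+\Psi(M).\tag{10}$$
If $\Psi(M)\ge\gamma_\star\kappa\delta$, the required bound already holds. Otherwise, (8) gives
$$\int\mathcal P_\lambda\log(1/M)\ge(1-o(1))\log\ell$$
at every pole, uniformly in $M$.

Fix $0<\eta<1$. Where $\xi\ge\eta$ we have $M\ge\eta^2$, and elsewhere $M\ge e^{-\ell}$. Hence
$$\log(1/M)\le2\log(1/\eta)+\ell\,\frac{(1-\xi)^2}{(1-\eta)^2}.$$
It follows that $\int\mathcal P_\lambda(1-\xi)^2\ge(1-\eta)^2(1-o(1))\delta$ at every pole. By the definition of $\kappa$, the right side of (10) is at least $\gamma_\star\kappa(1-\eta)^2(1-o(1))\delta$. Since $\eta$ is arbitrary, the gap is at least $(\gamma_\star\kappa-o(1))\delta$.

**Step 3: Random Notches.** Fix $\eta>0$. The poles are closed under conjugation and $m_\star$ is even. By symmetrizing, approximating and slightly rescaling, we can choose a continuous even $f\ge0$ such that
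$$\int m_\star f\le\kappa+\eta,\qquad\int\mathcal P_zf>1\ \text{ on a compact neighborhood }\mathcal U\text{ of the poles}.$$
Take $\ell$ so large that $\delta f<1/2$. For $\theta$ uniform on $[0,1)$, let
$$\Omega_\theta=\{\omega\in[-\pi,\pi]:\ \operatorname{frac}(J|\omega|+\theta)<\delta f(\omega)\}.$$
Each frequency belongs to $\Omega_\theta$ with probability $\delta f(\omega)$. As $J\to\infty$, $\int_{\Omega_\theta}g\to\delta\int fg$, uniformly in $\theta$ and over compact families of continuous functions $g$.

Set $g=1-(m_\star-1)^2$. Choose $J$, depending on $\ell$, so that for all $\theta$,
$$\int_{\Omega_\theta}\mathcal P_z\ge\delta\ \ (z\in\mathcal U),\qquad\int_{\Omega_\theta}g\le\delta\int fg+\delta^2,\qquad\int_{\Omega_\theta}1=O(\delta).$$
Put
$$s=\frac{\delta}{2r^2}\Big(\int fg+\eta\Big),\qquad\widetilde m=m_\star-s(m_\star-1).$$
Let $m_\theta=e^{-\ell/2}$ on $\Omega_\theta$ and $m_\theta=\widetilde m$ elsewhere. For large $\ell$ we have $1\le\widetilde m=O(1)$, and
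$$\int(m_\theta-1)^2\le r^2-2sr^2+\delta\int fg+O(\delta^2)=r^2-\eta\delta+O(\delta^2).$$
So every $m_\theta^2$ is admissible. Its outer factor satisfies $\log|L_\theta(z)|^2\le O(1)-\ell\delta$ on $\mathcal U$. By (9), $\Psi(m_\theta^2)=O(1/\ell)=o(\delta)$, uniformly in $\theta$.

**Step 4: Upper Bound on the Gap.** The average of $m_\theta^2$ over $\theta$ is at least $\phi M_\star$, where
$$\phi=\big(1-s(1-1/m_\star)\big)^2(1-\delta f).$$
Let $Y\in H^\infty$ and $E=H-Y$. Since $E_\star L_\star=S$ is the strictly anticausal part of $EL_\star$, we have $\int E_\star^*E\,M_\star=\|S\|_2^2=\mathcal R(r)$. The pointwise inequality $\phi|E|^2\ge2\operatorname{Re}E_\star^*E-|E_\star|^2/\phi$ then gives
$$\mathbb E_\theta\operatorname{Tr}(C_Ym_\theta^2)\ge\int C_\star M_\star\,(2-1/\phi).$$
Now use $C_\star M_\star=\gamma_\star m_\star(m_\star-1)$ and $g+m_\star(m_\star-1)=m_\star$. The right side equals
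$$\mathcal R(r)-2\gamma_\star sr^2-\gamma_\star\delta\int fm_\star(m_\star-1)+O(\delta^2)=\mathcal R(r)-\gamma_\star\delta\Big(\int fm_\star+\eta\Big)+O(\delta^2).$$
This bound does not depend on $Y$. Together with Step 3, it yields
$$\mathcal A^{\rm st}_\ell(r)\ge\mathcal R(r)-\gamma_\star(\kappa+2\eta)\delta-o(\delta).$$
Since $\eta$ is arbitrary, the proof is complete. ∎
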